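# How Sparse Is Multiple Indefinite Kernel Learning? A Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many kernel functions an $\ell_1$-penalized classifier keeps when its kernels are only assumed bounded. Take $n$ examples with binary labels, $n$ independently drawn landmarks, and $\tau$ kernels stored with $O(\log n)$ bits. The minimizer then has at most $n^{3/4+o(1)}\sqrt\tau$ nonzero coefficients in expectation. For the logistic loss with a fixed penalty, this holds for every distribution. For the squared hinge loss, it holds at the usual tuning when the labels are noisy and the model is well specified. In both cases the bound is tight for every $\tau\le\sqrt n$, so the worst-case exponent is $3/4$, and guaranteed sparsity ends at about $\sqrt n$ kernels. The upper bound comes from a general inequality, valid for the Lasso and the Elitist-Lasso over any bounded dictionary: the supports learned from two independent samples have a small intersection. No eigenvalue, incoherence or smoothness condition on the kernels is needed.

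## 1. Introduction

Sparsity is a main reason for penalizing the coefficients of a kernel expansion. Kowalski, Szafranski and Ralaivola (2009) used mixed norms for this purpose in Multiple Indefinite Kernel Learning (MIKL), where a kernel is any function of two inputs. They described the pattern of zeros that each norm should produce, and observed these patterns numerically. Whether the zeros must appear, and in what number, was not established.

We address this question. Without conditions on the dictionary, the classical bound allows $n$ nonzero coefficients, which is no better than a Support Vector Machine. Sharper bounds rely on eigenvalue conditions or on continuous noise in the response. Neither is available here, since kernel columns may be almost collinear and the labels take two values.

The difficulty is that discrete data create ties. Many columns can have exactly the same correlation with the residual and enter the solution together. We show that independent sampling limits the number of such ties, and that the limit is set by the birthday paradox.

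Our contributions are the following.

- **A general inequality** (Theorem 1). Consider $P$ bounded features and a penalty with $K$ blocks, and let $Q$ measure the fluctuation of the residuals. The squared selection probabilities sum to at most $n^{o(1)}(K+Q)$. The expected support is therefore at most $n^{o(1)}\sqrt{P(K+Q)}$.
- **The sharp rate for MIKL** (Theorems 2 and 3). With the $\ell_1$ penalty and $\tau\le\sqrt n$, the worst-case support size is $n^{3/4+o(1)}\sqrt\tau$.
- **The role of the landmarks** (Proposition 5). Our bounds require landmarks independent of the examples in the loss, which splitting the sample ensures. If the same points play both roles, as in the original formulation, the solution can be dense.

The bounds on the exact support concern kernels of finite precision. Since positive definiteness is not required, a rounded kernel is again an admissible kernel. For unrounded kernels, the same bounds hold after a pruning that changes the fitted values by an arbitrarily small inverse polynomial in $n$.

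Section 2 gives the setting and the idea of the proof. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 relates the results to earlier work.

## 2. MIKL and Sparsity

### 2.1. Notational Conventions

Vectors are in bold. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\boldsymbol\alpha\|_0$ for the number of nonzero entries. The columns of a matrix $G$ are $\mathbf g_j$, and $G_I$ keeps those indexed by $I$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. All functions and selections are taken measurable.

### 2.2. Setting

The examples $(x_i,y_i)_{i=1}^n$ are independent draws from a distribution $D$ on $\mathcal Z=\mathcal X\times\{-1,+1\}$. We have kernels $k_1,\dots,k_\tau:\mathcal X\times\mathcal X\to[-1,1]$ and landmarks $z_1,\dots,z_m$. The landmarks are fixed, or are independent of the examples and conditioned upon.

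This gives $P=m\tau$ features $a_j(x)=k_t(z_l,x)$, indexed by $j=(l,t)$. Any dictionary of $P$ functions with values in $[-1,1]$ has this form. We put $f_{\boldsymbol\alpha}=\sum_j\alpha_ja_j$ and $A=(a_j(x_i))\in\mathbb R^{n\times P}$. The kernels *have $B$ bits* if their values are multiples of $2^{-B}$.

The learning problem is

$$\min_{\boldsymbol\alpha\in\mathbb R^P}\ \frac1n\sum_{i=1}^n\phi\big(y_if_{\boldsymbol\alpha}(x_i)\big)+\frac\lambda q\|\boldsymbol\alpha\|_{1q;r}^q, \tag{1}$$

where $\lambda>0$ and $\phi\ge0$ is convex, nonincreasing and differentiable. The features are partitioned into $K$ *blocks*, and $\|\boldsymbol\alpha\|_{1q;r}^q$ is the sum of the $q$th powers of the $\ell_1$ norms of the blocks. The three cases are:

- the Lasso, with $q=1$ and $K=1$;
- the Elitist-Lasso $\|\cdot\|_{12;1}$, with one block per landmark and $K=m$;
- the Elitist-Lasso $\|\cdot\|_{12;2}$, with one block per kernel and $K=\tau$.

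For a minimizer $\hat{\boldsymbol\alpha}$, define the *residuals* and *scores*

$$u_i=-\phi'\big(y_if_{\hat{\boldsymbol\alpha}}(x_i)\big)\ge0,\qquad c_j=\frac1n\sum_iu_iy_ia_j(x_i).$$

The optimality conditions give each block a threshold $\Lambda\ge0$, equal to $\lambda$ when $q=1$, such that in this block

$$|c_j|\le\Lambda,\qquad c_j=\Lambda\,\mathrm{sign}(\hat\alpha_j)\ \text{ if }\hat\alpha_j\ne0. \tag{2}$$

A coefficient can always be spread over duplicated features, so upper bounds need a convention. A minimizer is *irreducible* if no minimizer has a support strictly contained in its own. Irreducible minimizers exist, and a unique minimizer is irreducible.

### 2.3. Where the Square Root Comes From

**Definition 1.** Let the columns of $G$ be partitioned into blocks. Column $j$ *leads* for a vector $\mathbf w$ if it maximizes $\mathbf g_j^\top\mathbf w$ within its block.

By (2), active features, with their signs, lead for the residuals. The following exact inequality treats the case of constant weights. It is not used later, but it shows the mechanism.

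**Proposition 1.** *Let $g_1,\dots,g_p$ be real functions, evaluated on a sample of i.i.d. points whose size is Poisson. With a single block, let $S$ be any affinely independent set of columns leading for $\mathbf 1$. Then $\sum_j\mathbb P(j\in S)^2\le1$, and hence $\mathbb E|S|\le\sqrt p$.*

*Proof.* The sum equals $\mathbb E|S\cap S'|$, where $S'$ comes from an independent sample. Condition on the pooled sample. Its split into the two samples is given by independent fair signs $\boldsymbol\sigma$.

Let $T$ be the set of leaders of the pooled sample, and $d$ the dimension of their affine hull. If $S\cap S'\neq\emptyset$, the pooled maximum is the sum of the two maxima. Then $T$ is exactly the set of columns that lead in both samples. It follows that $|S\cap S'|\le d+1$, and that $\boldsymbol\sigma$ is orthogonal to all differences of columns of $T$.

A subspace of codimension $d$ contains at most a fraction $2^{-d}$ of the sign vectors (Odlyzko, 1988). Since $(d+1)2^{-d}\le1$, the first claim follows. The second follows by Cauchy–Schwarz. □

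In problem (1) the weights depend on the sample. The common leaders are then no longer determined by the pooled sample, and very small changes of weights can create ties between almost collinear columns. The next section handles this one scale at a time.

## 3. Sparsity Bounds

### 3.1. Effective Dimension

**Definition 2.** If $G$ has singular values $s_1,s_2,\dots$, its *effective dimension* at scale $\theta>0$ is

$$d(G,\theta)=\sum_i\frac{s_i^2}{s_i^2+\theta^2}.$$

A set $S$ of columns is *$\eta$-spread* if $d(G_I,\eta)\ge|I|/4$ for every $I\subseteq S$.

Clearly $d(G,\theta)\le\min(\operatorname{rank}G,\|G\|_F^2/\theta^2)$. The min-max characterization of singular values gives three further facts.

- Deleting rows or columns does not increase $d$.
- $d(G,\theta)\le d(H,\theta)+\operatorname{rank}(G-H)$.
- Multiplying the rows by numbers of modulus at least $\gamma$, and the columns by signs, turns an $\eta$-spread set into a $\gamma\eta$-spread set.

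Our first lemma is a standard consequence of ridge leverage score sampling (Alaoui & Mahoney, 2015; Cohen et al., 2017).

**Lemma 1.** *Let $H$ have $M$ rows and let $\theta>0$. There is a set $I$ of at most $16\log(4M)\,d(H,\theta)$ columns such that $\|H^\top\mathbf x\|\le\theta\|\mathbf x\|$ whenever $H_I^\top\mathbf x=0$.*

*Proof.* Discard the zero columns. Put $\Sigma=HH^\top+\theta^2\mathrm{Id}$ and $\mathbf b_j=\Sigma^{-1/2}\mathbf h_j$, so that $\sum_j\|\mathbf b_j\|^2=d(H,\theta)$. Let $L=8\log(4M)$, and include each $j$ in $I$ independently with probability $\pi_j=\min(1,L\|\mathbf b_j\|^2)$. The matrix

$$V=\theta^2\Sigma^{-1}+\sum_{j\in I}\pi_j^{-1}\mathbf b_j\mathbf b_j^\top$$

has mean $\mathrm{Id}$. Its random terms have norm at most $1/L$, and its deterministic terms can be cut into equal pieces of norm at most $1/L$.

By Lemma 3 (Appendix), $V\succeq\mathrm{Id}/2$ with probability at least $3/4$. By Markov's inequality, $|I|\le2L\,d(H,\theta)$ with probability at least $1/2$. Fix $I$ with both properties. If $H_I^\top\mathbf x=0$, evaluating $V\succeq\mathrm{Id}/2$ at $\Sigma^{1/2}\mathbf x$ gives

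$$\theta^2\|\mathbf x\|^2\ge\tfrac12\big(\|H^\top\mathbf x\|^2+\theta^2\|\mathbf x\|^2\big).\qquad\square$$

**Lemma 2.** *A set of vectors in $[-1,1]^n$ is $\eta$-spread in each of the following cases:*

*(a) they are linearly independent, their entries are multiples of $2^{-B}$, and $\eta=\eta_B:=4^{-B}/(2\sqrt n)$;*

*(b) each is at distance at least $\eta$ from the span of the others.*

*Proof.* Both hypotheses pass to subsets. It therefore suffices to consider the matrix $G$ formed by all the vectors, say $k$ of them.

(a) By integrality, $\det(G^\top G)\ge4^{-Bk}$. Suppose that $k'>k/2$ singular values are below $\eta$. Since $\sum_is_i^2\le nk$, the product of the other squared singular values is at most $(nk/(k-k'))^{k-k'}\le(en)^{k'}$. Hence

$$\det(G^\top G)\le(en\eta^2)^{k'}<16^{-Bk'}\le4^{-Bk},$$

a contradiction. So at least $k/2$ singular values are at least $\eta$, and each contributes at least $1/2$ to $d(G,\eta)$.

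(b) The diagonal entries of $(G^\top G)^{-1}$ are the inverse squared distances, so $\sum_i\eta^2/s_i^2\le k$. Convexity of $t\mapsto1/(1+t)$ gives $d(G,\eta)\ge k/2$. □

### 3.2. Two Halves Have Few Common Leaders

Consider matrices with $M=2n$ rows and $p\ge2$ columns. Put $N=4Mp$ and, for $0<\eta\le1$,

$$\Psi(\eta)=\exp\Big(C\sqrt{\log(N/\eta)\,\log\log N}\Big).$$

As elsewhere, the absolute constant may grow from one statement to the next. If $p$ is polynomial in $n$ and $\log(1/\eta)=o(\log^2n/\log\log n)$, then $\Psi(\eta)=n^{o(1)}$.

A vector $\boldsymbol\sigma\in\{-1,+1\}^M$ is *balanced* if its entries sum to zero. It represents a split of the rows into two halves. The next proposition is the core of the paper.

**Proposition 2.** *Let $G\in[-1,1]^{M\times p}$ have $K$ blocks of columns. For each balanced $\boldsymbol\sigma$, let $\mathbf w^{\sigma}\in\mathbb R^M$ be any vector that vanishes where $\sigma_i=-1$. Put $\bar{\mathbf w}^\sigma=\mathbf w^\sigma+\mathbf w^{-\sigma}$, and let $J(\boldsymbol\sigma)$ be the set of columns leading for both $\mathbf w^\sigma$ and $\mathbf w^{-\sigma}$. For a uniform balanced $\boldsymbol\sigma$,*

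$$\mathbb E\,d(G_{J(\boldsymbol\sigma)},\eta)\le\Psi(\eta)\big(K+\mathbb E\|\bar{\mathbf w}^\sigma-\mathbf 1\|^2\big).$$

*Proof.* Put $\mathbf v^\sigma=\mathbf w^\sigma-\mathbf w^{-\sigma}$. Since $v_i^\sigma=\sigma_i\bar w_i^\sigma$,

$$\|\mathbf v^\sigma-\boldsymbol\sigma\|=\|\bar{\mathbf w}^\sigma-\mathbf 1\|. \tag{3}$$

*Step 1: removing rare splits.* Let $\mu$ be the uniform measure on the whole cube, and let $\delta=1/(M(M+1))$. For a set $I$ of columns and an integer $R\ge1$, define the class

$$\Omega(I,R)=\{\boldsymbol\sigma\text{ balanced}:\ I\subseteq J(\boldsymbol\sigma),\ \|\bar{\mathbf w}^\sigma-\mathbf 1\|^2\le R\}.$$

Call it *rare* if its measure is below $\delta p^{-|I|}e^{-R}$. The union of the rare classes has measure at most $\delta(1+1/p)^p/(e-1)\le2\delta$. The balanced vectors have measure at least $1/(M+1)$. A uniform balanced vector therefore lies in a rare class with probability at most $2/M$. Since $d\le M$, these vectors contribute at most $2$ to the expectation.

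Now fix a balanced $\boldsymbol\sigma$ that lies in no rare class. Write $J=J(\boldsymbol\sigma)$, which we may assume nonempty. Let $R$ be the least positive integer with $\|\bar{\mathbf w}^\sigma-\mathbf 1\|^2\le R$.

In each block meeting $J$, choose one representative in $J$, and call this set $I_0$. For $j\in J$, let $\mathbf h_j$ be $\mathbf g_j$ minus the representative of its block. The resulting matrix $H$ satisfies

$$H^\top\bar{\mathbf w}^\sigma=0,\qquad\|H\|_F\le N,\qquad d(G_J,\eta)\le d(H,\eta)+K. \tag{4}$$

*Step 2: passing from one scale to the next.* We claim that, with $\Gamma=C\log^2N\ge2$, for all $\theta>0$ and $\omega\ge1$,

$$d(H,\theta)\le\Gamma\big(\omega^2(R+K)+d(H,\omega\theta)\big). \tag{5}$$

Let $I_1\subseteq J$ be given by Lemma 1 for $H$ at scale $\omega\theta$, and put $I=I_0\cup I_1$. The class $\Omega(I,R)$ contains $\boldsymbol\sigma$, so it is not rare.

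Take any $\boldsymbol\sigma'\in\Omega(I,R)$. The representatives lead for both $\mathbf w^{\sigma'}$ and $\mathbf w^{-\sigma'}$. Hence $\mathbf h_j^\top\mathbf w^{\sigma'}$ and $\mathbf h_j^\top\mathbf w^{-\sigma'}$ are both nonpositive for *every* $j\in J$, which gives

$$|\mathbf h_j^\top\mathbf v^{\sigma'}|\le|\mathbf h_j^\top\bar{\mathbf w}^{\sigma'}|.$$

For $j\in I_1$ both numbers vanish, because $j$ also leads. Together with (4), this shows that $\bar{\mathbf w}^{\sigma'}-\bar{\mathbf w}^\sigma$ is orthogonal to the columns of $H_{I_1}$. By the choice of $I_1$,

$$\|H^\top\mathbf v^{\sigma'}\|\le\|H^\top\bar{\mathbf w}^{\sigma'}\|=\|H^\top(\bar{\mathbf w}^{\sigma'}-\bar{\mathbf w}^\sigma)\|\le2\omega\theta\sqrt R.$$

Let $T=(H^\top H+\theta^2\mathrm{Id})^{-1/2}H^\top$. This matrix does not depend on $\boldsymbol\sigma'$, and it satisfies

$$\|T\|\le1,\qquad\|T\|_F^2=d(H,\theta),\qquad\|T\mathbf x\|\le\|H^\top\mathbf x\|/\theta.$$

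Using (3), we obtain, throughout $\Omega(I,R)$,

$$\|T\boldsymbol\sigma'\|\le\|T\mathbf v^{\sigma'}\|+\sqrt R\le3\omega\sqrt R.$$

If $\|T\|_F>3\omega\sqrt R$, Lemma 4 (Appendix) now yields

$$\delta p^{-|I|}e^{-R}\le\mu(\Omega(I,R))\le2\exp\Big(-c\big(\|T\|_F-3\omega\sqrt R\big)^2\Big).$$

In every case, therefore,

$$d(H,\theta)\le C\big(\omega^2R+|I|\log p+\log(2/\delta)\big).$$

Since $|I|\le K+16\log(4M)\,d(H,\omega\theta)$, this proves (5).

*Step 3: iteration.* By (4), $d(H,N)\le1$. Let $\ell=\log(N/\eta)$, $k=\lceil\sqrt{\ell/\log\Gamma}\,\rceil$ and $\omega=e^{\ell/k}$. Applying (5) at the scales $N/\omega,\dots,N/\omega^k=\eta$ gives

$$d(H,\eta)\le3\Gamma^k\omega^2(R+K)\le3\Gamma e^{3\sqrt{\ell\log\Gamma}}(R+K)\le\Psi(\eta)(R+K).$$

It remains to use (4), to note that $R\le1+\|\bar{\mathbf w}^\sigma-\mathbf 1\|^2$, and to take expectations. □

Independence turns this bound on intersections into a bound for a single sample.

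**Proposition 3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $g_1,\dots,g_p$ be $[-1,1]$-valued functions partitioned into $K$ blocks. Let $\mathbf w\in\mathbb R^n$ and $S$ be functions of the sample, where $S$ is an $\eta$-spread set of columns of $(g_j(\xi_i))$ leading for $\mathbf w$. Then*

$$\sum_j\mathbb P(j\in S)^2\le\Psi(\eta)\big(K+\mathbb E\|\mathbf w-\mathbf 1\|^2\big).$$

*Proof.* Draw $2n$ points and form $G$. For balanced $\boldsymbol\sigma$, compute $\mathbf w$ and $S$ from the points with $\sigma_i=+1$, taken in order of index. Extend the weights by zero, and call the results $\mathbf w^\sigma$ and $S^\sigma$.

For each fixed $\boldsymbol\sigma$, the two halves are independent samples. Thus

$$\mathbb E|S^\sigma\cap S^{-\sigma}|=\sum_j\mathbb P(j\in S)^2,\qquad\mathbb E\|\bar{\mathbf w}^\sigma-\mathbf 1\|^2=2\,\mathbb E\|\mathbf w-\mathbf 1\|^2.$$

Moreover, $S^\sigma\cap S^{-\sigma}\subseteq J(\boldsymbol\sigma)$. The spread property and the monotonicity of $d$ give $|S^\sigma\cap S^{-\sigma}|\le4\,d(G_{J(\boldsymbol\sigma)},\eta)$. Average over $\boldsymbol\sigma$, and apply Proposition 2 conditionally on the points. □

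### 3.3. A Sparsity Bound for Arbitrary Kernels

A *reference residual* is a function $\rho:\mathcal Z\to[\gamma\rho_0,\rho_0]$, with $\rho_0>0$ and $0<\gamma\le1$, that does not depend on the examples. It serves only in the analysis. Put

$$Q=\mathbb E\sum_{i=1}^n\Big(\frac{u_i}{\rho(x_i,y_i)}-1\Big)^2.$$

When $\rho$ is the residual of a target function, $Q/n$ is an in-sample estimation error. From now on $p=2P$, so that $N=16nP$.

**Theorem 1.** *Consider problem (1) with any distribution, any kernels and any reference residual. The parameter $\lambda$ may depend on the sample.*

*(i) If the kernels have $B$ bits and $\hat{\boldsymbol\alpha}$ is an irreducible minimizer, then*

$$\sum_j\mathbb P(\hat\alpha_j\ne0)^2\le\Psi(\gamma\eta_B)(K+Q),\qquad\mathbb E\|\hat{\boldsymbol\alpha}\|_0\le\sqrt{\Psi(\gamma\eta_B)\,P\,(K+Q)}.$$

*(ii) For real-valued kernels, any minimizer $\hat{\boldsymbol\alpha}$ and any $\eta\in(0,1]$, there is a vector $\tilde{\boldsymbol\alpha}$, supported within the support of $\hat{\boldsymbol\alpha}$ and having the same penalty, such that*

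$$\|A(\tilde{\boldsymbol\alpha}-\hat{\boldsymbol\alpha})\|\le2\eta\|\hat{\boldsymbol\alpha}\|_1,\qquad\mathbb E\|\tilde{\boldsymbol\alpha}\|_0\le\sqrt{\Psi(\gamma\eta)\,P\,(K+Q)}.$$

*Proof.* Define $g_{j,\pm}(x,y)=\pm\rho(x,y)\,y\,a_j(x)/\rho_0$, both placed in the block of $j$. Let $w_i=u_i/\rho(x_i,y_i)$. Then $\sum_iw_ig_{j,\pm}(x_i,y_i)=\pm nc_j/\rho_0$. By (2), the column $(j,\mathrm{sign}\,\hat\alpha_j)$ leads whenever $\hat\alpha_j\ne0$.

Let $S$ be a subset of the support that is $\eta$-spread in $A$. Its signed columns are $\gamma\eta$-spread. Proposition 3, after merging the two signs, gives

$$\sum_j\mathbb P(j\in S)^2\le\Psi(\gamma\eta)(K+Q). \tag{6}$$

(i) Let $S$ be a maximal linearly independent subset of the active columns. We claim that at most $K$ active columns lie outside $S$. Otherwise, some nonzero $\mathbf b$ supported on the active set satisfies $A\mathbf b=0$ and, in every block, $\sum_j\mathrm{sign}(\hat\alpha_j)b_j=0$. Moving along $\mathbf b$ keeps the objective constant until a coefficient vanishes, which contradicts irreducibility.

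By Lemma 2(a), (6) holds with $\eta=\eta_B$. Write $\mathbb P(\hat\alpha_j\ne0)=\mathbb P(j\in S)+e_j$. Then $\sum_je_j^2\le\sum_je_j\le K$, which gives the first bound. The second follows by Cauchy–Schwarz.

(ii) Let $S$ maximize $\eta^{-2|S|}\det(A_S^\top A_S)$ over subsets of the support, the empty set having value $1$. Removing a column cannot increase this quantity, so each column of $S$ is at distance at least $\eta$ from the span of the others. Thus Lemma 2(b) and (6) apply. Adding a column cannot increase it either, so every active column is within $\eta$ of the range of $A_S$.

Let $\Pi$ be the orthogonal projection onto that range. Consider the vectors $\boldsymbol\alpha$ supported on the active set such that $\alpha_j\hat\alpha_j\ge0$ for all $j$, $\Pi A\boldsymbol\alpha=\Pi A\hat{\boldsymbol\alpha}$, and each block has the same $\ell_1$ norm as in $\hat{\boldsymbol\alpha}$. They form a nonempty polytope, cut out of an orthant by $|S|+K$ equations. A vertex $\tilde{\boldsymbol\alpha}$ has at most $|S|+K$ nonzero entries, and

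$$\|A(\tilde{\boldsymbol\alpha}-\hat{\boldsymbol\alpha})\|=\|(\mathrm{Id}-\Pi)A(\tilde{\boldsymbol\alpha}-\hat{\boldsymbol\alpha})\|\le2\eta\|\hat{\boldsymbol\alpha}\|_1.$$

We conclude by (6), Cauchy–Schwarz and $K\le\sqrt{PK}$. □

This quantifies the two elitist patterns. With $\|\cdot\|_{12;1}$, a landmark uses on average at most $\sqrt{\Psi\,\tau(1+Q/m)}$ of the $\tau$ kernels. With $\|\cdot\|_{12;2}$, a kernel uses on average at most $\sqrt{\Psi\,m(1+Q/\tau)}$ of the $m$ landmarks.

### 3.4. The Three-Quarters Law

We now take $q=1$ and draw $m=n$ landmarks independently from the input distribution. We consider two settings.

**(L)** The loss is $\phi(t)=\log(1+e^{-t})$, the parameter $\lambda>0$ is fixed, and $D$ is arbitrary.

**(H)** The loss is $\phi(t)=\max(1-t,0)^2$, and $\lambda=6\sqrt{\log(2nP)/n}$. For fixed $\gamma_0,\kappa>0$, the function $f^*(x)=\mathbb E[Y|X=x]$ satisfies $|f^*|\le1-\gamma_0$, and there are functions $\chi_t$ with

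$$f^*(x)=\sum_t\mathbb E\big[\chi_t(X)k_t(X,x)\big],\qquad\mathbb E\Big(\sum_t|\chi_t(X)|\Big)^2\le\kappa^2.$$

The kernels and the distribution may change with $n$. Standard slow-rate arguments control $Q$.

**Proposition 4.** *In both settings there is a reference residual for which $Q$, averaged over the landmarks, is at most $C'\sqrt{n\log(2nP)}$. Here $C'$ and $\gamma$ depend only on $\lambda$ in (L), and only on $\gamma_0,\kappa$ in (H).*

*Proof.* (L) Let $\mathcal L_n$ and $\mathcal L$ be the empirical and expected losses, and let $\boldsymbol\alpha^*$ minimize $\mathcal L+\lambda\|\cdot\|_1$. Comparison with $\mathbf 0$ shows that $\hat{\boldsymbol\alpha}$ and $\boldsymbol\alpha^*$ have $\ell_1$ norm at most $1/\lambda$. Thus $\rho(x,y)=-\phi'(yf_{\boldsymbol\alpha^*}(x))$ lies in $[\gamma,1]$, with $\gamma=1/(1+e^{1/\lambda})$. Write $\rho_i=\rho(x_i,y_i)$.

Monotonicity of the subdifferential of the penalty gives

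$$\big(\nabla\mathcal L_n(\hat{\boldsymbol\alpha})-\nabla\mathcal L(\boldsymbol\alpha^*)\big)^\top(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*)\le0.$$

Since $\phi'$ is nondecreasing and $1$-Lipschitz,

$$\frac1n\sum_i(u_i-\rho_i)^2\le\big(\nabla\mathcal L_n(\hat{\boldsymbol\alpha})-\nabla\mathcal L_n(\boldsymbol\alpha^*)\big)^\top(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*)\le\frac2\lambda\big\|\nabla(\mathcal L_n-\mathcal L)(\boldsymbol\alpha^*)\big\|_\infty.$$

By Hoeffding's lemma, the last norm has mean at most $\sqrt{2\log(2P)/n}$. Multiplying by $n/\gamma^2$ gives the claim.

(H) Take $\rho(x,y)=2(1-yf^*(x))\in[2\gamma_0,4]$. Let $\zeta_j=\frac1n\sum_i\rho_iy_ia_j(x_i)$. The variables $\rho_iy_i=2(y_i-f^*(x_i))$ are centered given the inputs. Hoeffding's inequality therefore gives $\|\boldsymbol\zeta\|_\infty\le\lambda/2$ with probability at least $1-1/n$.

Since $\phi$ is convex with $2$-Lipschitz derivative,

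$$\tfrac14\big(\phi'(t)-\phi'(t')\big)^2\le\phi(t)-\phi(t')-\phi'(t')(t-t')\le(t-t')^2.$$

Apply this with $t'=y_if^*(x_i)$, and compare the objective at $\hat{\boldsymbol\alpha}$ and at any $\boldsymbol\alpha^\circ$. The linear terms contribute $\boldsymbol\zeta^\top(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^\circ)$, so on the above event

$$\frac1{4n}\sum_i(u_i-\rho_i)^2+\frac\lambda2\|\hat{\boldsymbol\alpha}\|_1\le\frac1n\sum_i\big(f_{\boldsymbol\alpha^\circ}(x_i)-f^*(x_i)\big)^2+\frac{3\lambda}2\|\boldsymbol\alpha^\circ\|_1. \tag{7}$$

For $\alpha^\circ_{lt}=\chi_t(z_l)/n$, the right side has mean at most $\kappa^2/n+3\lambda\kappa/2$. Off the event, comparison with $\mathbf 0$ gives $\sum_iu_i^2\le4n$, and hence $\sum_i(u_i-\rho_i)^2\le20n$. The average of $Q$ is thus at most $(4\kappa^2+6n\lambda\kappa+20)/(4\gamma_0^2)$. □

**Theorem 2.** *In setting (L) or (H), let $\tau$ be at most polynomial in $n$, and let the kernels have $O(\log n)$ bits. For any choice of irreducible minimizer,*

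$$\mathbb E\|\hat{\boldsymbol\alpha}\|_0\le n^{3/4+o(1)}\sqrt\tau,$$

*uniformly over the kernels and distributions. For real-valued kernels, the same bound holds for the pruned vector of Theorem 1(ii), with $\eta$ any fixed negative power of $n$.*

*Proof.* Apply Theorem 1 with $K=1$, $P=n\tau$ and $\Psi=n^{o(1)}$. Average over the landmarks using Jensen's inequality and Proposition 4. □

In setting (L), the proof of Proposition 4 does not use the origin of the features. So $\ell_1$-penalized logistic regression with fixed $\lambda$, on any polynomial number $P$ of bounded $O(\log n)$-bit features, selects at most $n^{1/4+o(1)}\sqrt P$ of them in expectation. At most $n^{1/2+o(1)}/\pi^2$ features have selection probability $\pi$ or more.

## 4. The Birthday and the Mirror: Two Worst Cases

### 4.1. The Birthday

We first show that Theorem 2 is tight. The construction has about $\sqrt n$ families of about $\tau\sqrt n$ almost identical features. Members of a family differ only on rare inputs. The sample meets about the square root of their number without meeting any twice, and those met with a positive label all tie.

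**Theorem 3.** *For all large $n$ and $1\le\tau\le\sqrt n$, there are $\{-1,0,1\}$-valued kernels and a distribution satisfying the conditions of (H), with $\gamma_0=1/2$ and $\kappa=1$, for which the following holds. In setting (H), and in setting (L) with $\lambda\le1/24$, with probability $1-o(1)$ every minimizer satisfies*

$$\|\hat{\boldsymbol\alpha}\|_0\ge c\,\frac{n^{3/4}\sqrt\tau}{\log^2n}.$$

*In setting (L), the constants here and in the proof may depend on $\lambda$.*

*Proof.* Put

$$n_0=\Big\lfloor\frac n{2\log n}\Big\rfloor,\qquad\Delta=\Big\lfloor\frac{\sqrt n}{\log n}\Big\rfloor,\qquad W=\Big\lfloor\frac{n_0\tau}\Delta\Big\rfloor,\qquad\nu=\frac1{\sqrt W\log n}.$$

Note that $W\sim\tau\sqrt n/2$.

*The construction.* An input consists of a uniform index in $\{1,\dots,n_0\}$ and an independent content. The content is:

- a point $\star$, with probability $1/3$;
- a uniform vector $\boldsymbol\varepsilon\in\{-1,+1\}^\Delta$, with probability $1/3$;
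- a *cell* $(b,h)$, with $b\le\Delta$ and $h\le W$, each cell having probability $\nu/n$;
- a null point, with the remaining probability.

This is well defined, since the cells have total probability at most $1/\log n$.

Let $\psi_{bh}$ equal $1$ at $\star$, $\varepsilon_b$ at $\boldsymbol\varepsilon$, $1$ on the cell $(b,h)$, and $0$ elsewhere. The features with a given $b$ form a *family*.

Assign the $\Delta W$ pairs $(b,h)$ injectively to pairs $(\iota,t)$ with $\iota\le n_0$ and $t\le\tau$. If $z$ has index $\iota$, let $k_t(z,\cdot)$ be the feature assigned to $(\iota,t)$, or zero if there is none. Define the labels by

$$f^*=\frac1{2\Delta W}\sum_{b,h}\psi_{bh}.$$

The conditions of (H) hold with $\chi_t=n_0/(2\Delta W)\le1/\tau$.

With probability at least $1-1/n$, all indices occur among the landmarks. Condition on such landmarks. Sum the coefficients of identical features and drop the zero features. This turns a minimizer into a minimizer over the $\psi_{bh}$, without enlarging its support. We work with this reduced problem.

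*Many families are active.* With probability $1-o(1)$, all minimizers satisfy $\|\hat{\boldsymbol\alpha}\|_1\le\kappa_0$. Here $\kappa_0=1/\lambda$ in (L). In (H), $\kappa_0=3/2$, by (7) applied to the exact representation of $f^*$.

By Lemma 5 (Appendix) and Markov's inequality, with probability $1-o(1)$ we have $|\mathcal L_n-\mathcal L|\le1/\Delta$ on this ball. Writing $F=\mathcal L+\lambda\|\cdot\|_1$, we get

$$F(\hat{\boldsymbol\alpha})\le F(\boldsymbol\alpha)+2/\Delta\qquad\text{whenever }\|\boldsymbol\alpha\|_1\le\kappa_0. \tag{8}$$

Write $\phi(t)=\phi(0)-\phi_1t+\tilde\phi(t)$, where $\phi_1=-\phi'(0)\in\{1/2,2\}$. Then $ct^2\le\tilde\phi(t)\le t^2$ for $|t|\le\kappa_0$. Put $\beta_b=\sum_h\hat\alpha_{bh}$ and $s=\sum_b\beta_b$. Let $\mathbf e$ be the coefficient vector with equal entries summing to one.

The number $\mu_1=\mathbb E[Y\psi_{bh}(X)]$ does not depend on $(b,h)$ and lies in $[1/6,1]$. Since $\lambda\le1/24$ for large $n$,

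$$F(\hat{\boldsymbol\alpha})\ge F(\mathbf 0)-\phi_1\mu_1s,\qquad F(\mathbf e/48)\le F(\mathbf 0)-48^{-2}.$$

So (8) gives $s\ge c$.

Next compare $\hat{\boldsymbol\alpha}$ with $s\mathbf e$. The penalty of $s\mathbf e$ is no larger. The losses at $\star$ and at the null point are equal. By Jensen's inequality, the expected loss of $s\mathbf e$ on the cells is no larger. Given that the content is a sign vector, the expected loss of $\hat{\boldsymbol\alpha}$ is

$$\phi(0)-\frac{\phi_1s}{2\Delta}+\mathbb E\,\tilde\phi(Y\boldsymbol\varepsilon^\top\boldsymbol\beta).$$

The same formula holds for $s\mathbf e$, with each $\beta_b$ replaced by $s/\Delta$. Hence (8) gives $c\|\boldsymbol\beta\|^2\le(s^2+6)/\Delta$. By Cauchy–Schwarz, at least $s^2/\|\boldsymbol\beta\|^2\ge c\Delta$ families have $\beta_b>0$.

*Most active families contain many active features.* Call a family *regular* if none of its cells contains two examples, and at least $W\nu/4$ of its cells contain a positive example.

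The probability of a repeated cell in a given family is at most $W\nu^2/2=o(1)$. The number of positive examples in its cells is binomial, with mean at least $W\nu/2\to\infty$. So each family is regular with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ all but $o(\Delta)$ families are regular.

Take a regular family with $\beta_b>0$, and choose $h'$ with $\hat\alpha_{bh'}>0$. By (2), the score of $(b,h')$ is $\lambda$. Within the family, scores differ only through the terms $y_iu_i/n$ coming from each feature's own cell. For $(b,h')$, that cell contributes $0$, a nonpositive number, or $-\phi'(\hat\alpha_{bh'})/n$. Each of these is strictly below $\phi_1/n$.

Now suppose that the cell $(b,h)$ contains a positive example and $\hat\alpha_{bh}=0$. Its contribution is exactly $\phi_1/n$, so its score exceeds $\lambda$, contrary to (2). The family therefore contains at least $W\nu/4$ active features. Altogether,

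$$\|\hat{\boldsymbol\alpha}\|_0\ge c\,\Delta W\nu\ge c\,n^{3/4}\sqrt\tau/\log^2n.\qquad\square$$

### 4.2. The Mirror

Independence of the landmarks cannot be dropped, because a kernel may recognize its own landmark.

**Proposition 5.** *Let $X$ be uniform on $[0,1]$, let $Y$ be independent of $X$ with mean $1/2$, and let $k(x,x')=(1+\mathbb I(x=x'))/2$. Use the training inputs as landmarks, with $q=1$, $\lambda\le1/24$ and either loss of Section 3.4. With probability $1-o(1)$, every minimizer has at least $(3/4-o(1))n$ nonzero coefficients.*

*Proof.* With probability $1-o(1)$, the inputs are distinct and a fraction $3/4+o(1)$ of the labels are positive. The score of landmark $l$ is $(Z+y_lu_l)/(2n)$, where $Z=\sum_iy_iu_i$.

If no coefficient were positive, we would have $f_{\hat{\boldsymbol\alpha}}\le0$, and so $Z\ge\phi_1\sum_iy_i>n/12$. A positive example would then have score above $\lambda$, contrary to (2). Hence some $\hat\alpha_l$ is positive.

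The score of this landmark is positive and maximal. Thus $y_lu_l=\max_iy_iu_i>0$, and in particular $y_l=1$. A positive example $i$ with $\hat\alpha_i\le0$ would have $f_{\hat{\boldsymbol\alpha}}(x_i)<f_{\hat{\boldsymbol\alpha}}(x_l)$, hence $u_i>u_l$, which is impossible. So every positive example has a positive coefficient. □

This kernel is positive definite and has one bit, and the distribution satisfies the conditions of (H). The reuse of the sample is the only hypothesis of Theorem 2 that fails.

## 5. Discussion

Problem (1) comes from Kowalski et al. (2009), with the loss normalized by $n$. Separately drawn landmarks are the usual device in learning with similarity functions (Balcan et al., 2008). For Support Vector Machines with universal kernels, Steinwart (2003) proved that label noise forces linearly many support vectors. In regression with coefficient penalties, Shi et al. (2019) obtained a polynomially vanishing fraction of nonzero coefficients for nonconvex exponents below one. Theorem 2 gives such a fraction in classification, with a convex penalty and arbitrary bounded kernels.

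For a general Lasso dictionary, the classical bound is $\min(n,P)$ (see Tibshirani, 2013). Smaller supports are known under sparse or restricted eigenvalue conditions (Zhang & Huang, 2008; Bickel et al., 2009). With Gaussian responses, Stein's formula identifies the expected active rank with the degrees of freedom (Zou et al., 2007; Tibshirani & Taylor, 2012). This rank is then of order at most $\sqrt{n\log P}$ when the noise level is fixed and $\|\hat{\boldsymbol\alpha}\|_1$ is bounded. Theorem 3 shows that this prediction fails for binary labels in two ways: the exponent becomes $3/4$, and the dependence on the number of kernels becomes polynomial.

A different question is whether some sparse predictor is nearly as accurate as the minimizer. Sampling and greedy methods reach excess loss $\epsilon$ with $O(1/\epsilon)$ terms for smooth losses and bounded $\ell_1$ norm (Shalev-Shwartz et al., 2010). Kar and Jain (2012) used such methods to select landmarks. These procedures can be sparser than (1), but they do not bound the support of its solution.

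Intersections of supports across resamples underlie stability selection (Meinshausen & Bühlmann, 2010; Shah & Samworth, 2013). The error bounds there take the expected number of selected variables as an input, whereas Theorem 1 bounds that number. Proposition 1 is related in spirit to the isolation lemma of Mulmuley et al. (1987). The count over small sets of columns in Proposition 2 follows the pattern of sample compression arguments.

## 6. Conclusion and Further Work

With independent landmarks, sampling alone makes $\ell_1$-penalized kernel classifiers sparse. In the two settings studied, the worst-case support size is $n^{3/4+o(1)}\sqrt\tau$ for $\tau\le\sqrt n$. The inequality behind this law also applies to the Elitist-Lasso and to general bounded dictionaries.

Several questions remain. We do not know whether the exact support obeys the same bound at unlimited precision, or whether $\Psi$ can be made polylogarithmic. Our lower bound concerns only the $\ell_1$ penalty. Finally, the Group-Lasso norms $\|\cdot\|_{21;r}$ are not covered. A group can be active in two samples along different directions, so Proposition 2 does not apply to them.

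## Appendix

**Lemma 3** (Matrix Chernoff bound; Tropp, 2012). *Let $V$ be a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $1/L$, with $\mathbb EV=\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(V)\le1/2)\le Me^{-L/8}$.*

**Lemma 4** (Rudelson & Vershynin, 2013, Theorem 2.1). *If $T$ is a fixed matrix with $\|T\|\le1$ and $\boldsymbol\sigma$ is a vector of independent fair signs, then for all $t\ge0$,*

$$\mathbb P\big(\big|\|T\boldsymbol\sigma\|-\|T\|_F\big|\ge t\big)\le2e^{-ct^2}.$$

**Lemma 5** (Symmetrization, contraction and Massart's lemma; see Bartlett & Mendelson, 2002). *For $P$ fixed features bounded by $1$ and a loss that is $L$-Lipschitz on $[-\kappa_0,\kappa_0]$,*

$$\mathbb E\sup_{\|\boldsymbol\alpha\|_1\le\kappa_0}|\mathcal L_n(\boldsymbol\alpha)-\mathcal L(\boldsymbol\alpha)|\le CL\kappa_0\sqrt{\log(2P)/n}.$$
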